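# Polynomial-like games and exponential time: a dichotomy on the square

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study zero-sum games on the square whose payoff is a linear combination of copies of a fixed continuous semialgebraic function $k(x,y)$. In each copy the action of each player is rescaled affinely, and all coefficients are written in binary. For every such $k$ defined over the rationals, we determine the complexity of approximating the value. If the complex singularities of $k$ satisfy a simple geometric condition, semidefinite programming gives $p$ bits of the value in time polynomial in $p$ and the input length. For every other $k$, approximating the value within an additive error of one is EXP-complete, even with a bounded number of copies, so no polynomial-time algorithm exists. The first case occurs exactly when $k$ has separable approximations of polylogarithmic rank. In particular, the problem is EXP-complete for rational payoffs of some fixed degree with no real poles.

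## I. INTRODUCTION

Finite zero-sum games are solved efficiently by linear programming. In 1950, Kuhn and Tucker [15] asked for a comparably general technique for games with infinitely many strategies. They proposed two targets: the polynomial-like games, now called separable, and any other large class of continuous games. Parrilo [21] settled the case of polynomial payoffs on the square by reducing it to one semidefinite program (SDP).

This leaves open how far beyond polynomials an efficient method can go. Dimension is no obstacle on the square, since each player chooses a single number. For a rational or piecewise linear payoff, best replies are easy to compute, and one might expect the game itself to be only slightly harder.

This paper answers the question for every class of payoffs generated by a continuous semialgebraic function $k$, defined over the rationals, under linear combinations and affine changes of each player's action. There are only two possibilities. If $k$ can be approximated by separable functions of polylogarithmic rank, a block version of Parrilo's SDP computes the value to high precision in polynomial time. Otherwise the problem is complete for exponential time. Among these classes, therefore, *the tractable ones are exactly the approximately polynomial-like ones*.

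The lower bound rests on no unproved hypothesis. It concerns accuracy that is exponentially small relative to the size of the payoff, which is the accuracy that convex optimization delivers for matrix games and polynomial games.

The proof has two main steps. First, if the singularities of $k$ obstruct piecewise polynomial approximation, then magnifying $k$ and taking finite differences produces a function $\psi(x-y)$ concentrated near a line. Second, a bounded number of such functions can force a mixed strategy onto an exponentially fine grid, and make it carry out a computation there.

Section II defines the games, reviews earlier work, and proves the classification (Theorem 2.11). Section III applies it to specific payoffs. Section IV gives some extensions, and Section V lists open questions.

## II. GAMES GENERATED BY A KERNEL

### A. Problem setup

Player 1 chooses $x\in[-1,1]$, Player 2 chooses $y\in[-1,1]$, and Player 2 pays $K(x,y)$ to Player 1. For continuous $K$ the game has a value in mixed strategies, denoted $\operatorname{val}(K)$.

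Throughout, *semialgebraic* means describable by polynomial inequalities with integer coefficients. A *kernel* is a continuous semialgebraic function $k:I\times J\to\mathbb R$. Here $I,J$ are nondegenerate closed intervals, possibly unbounded, whose finite endpoints are rational. A *$k$-payoff with $r$ terms* is a function

$$K(x,y)=\sum_{i=1}^r c_i\,k\big(\alpha_i(x),\beta_i(y)\big),\tag{1}$$

where $c_i\in\mathbb Q$, and $\alpha_i:[-1,1]\to I$ and $\beta_i:[-1,1]\to J$ are affine maps with rational coefficients. Constant maps are allowed.

The kernel is fixed, and constants may depend on it. The input is the list of coefficients in (1), and $L$ denotes its length in bits.

Let $B_U=(I\times J)\cap[-U,U]^2$. To measure how far $k$ is from being separable, let $\operatorname{rank}_k(U)$ be the least number of products $f_i(x)g_i(y)$ whose sum is within $1/U$ of $k$ on $B_U$.

Let $\rho(x,y)$ be the supremum of the radii $R\ge0$ such that $(x-R,x+R)\subset I$ and the restriction of $k(\cdot,y)$ to this interval extends holomorphically to the disc $|z-x|<R$. We write $k(z,y)$ for the extension.

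*Definition 2.1:* The kernel is *regular in $x$* if there are a nonempty finite set $E\subset\mathbb R$ and $c>0$ such that

$$\rho(x,y)\ge c\,\operatorname{dist}(x,E)\qquad\text{for all }(x,y)\in I\times J.\tag{2}$$

It is *regular* if it is regular in $x$ and, symmetrically, in $y$.

*Example 2.2:* On $\mathbb R^2$, the kernel $\sqrt{x^2+y^2}$ has singularities at $x=\pm iy$. Thus $\rho(x,y)\ge|x|$, and the kernel is regular with $E=\{0\}$. The kernel $1/(1+(x-y)^2)$ has $\rho(x,x)=1$ for every $x$. It is not regular, although it is real analytic everywhere.

We use the following standard facts [1], [2].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- A univariate semialgebraic function is piecewise analytic and monotone, and has convergent Puiseux expansions at $0^+$ and at $\pm\infty$. In particular, a positive one lies between $U^{-C}$ and $U^C$ for large $U$. If $f$ is nonzero near $0^+$, then $f(t')/f(t)\to1$ when $t\to0^+$ and $t'/t\to1$.
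- A fixed semialgebraic function can be evaluated at a rational point to $p$ bits in polynomial time.

The first two facts and compactness give a constant $C$ such that, for large $U$ and $v,v'\in B_U$,

$$|k(v)|\le U^C,\qquad |v-v'|\le U^{-C}\ \Rightarrow\ |k(v)-k(v')|\le 1/U.\tag{3}$$

Discretization and linear programming therefore compute $\operatorname{val}(K)$ within $2^{-p}$ in time $2^{O(L+p)}$, for every kernel.

### B. Earlier results and approaches

Polynomial games go back to Dresher, Karlin and Shapley [4]. Their SDP solution is in [21], which also points out the extension to unions of intervals. Separable games are studied in [23], and SDP hierarchies for multivariate polynomial games in [16].

Nonseparable payoffs were known to allow complicated solutions. Glicksberg and Gross [9] found rational payoffs with transcendental values, and Gross [11] found one whose only optimal strategy is the Cantor distribution. Bolte, Gaubert and Vigeral [3] gave a semialgebraic family whose value function is not semialgebraic. These examples do not limit the speed of numerical approximation.

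When the payoff is given by a Boolean circuit, the exact value is EXP-complete, as shown by Feigenbaum, Koller and Shor [6]; see [5], [7] for related results with approximation. There the payoff can inspect every bit of both actions. Hazan and Koren [14] separate games from optimization in an oracle model. We are not aware of an earlier exponential lower bound for explicit formulas with a bounded number of terms in two real variables, or of a classification like the one below.

Several of our tools are classical. The graded meshes of Section II-D are standard in kernel approximation [13]. The choice of scale in Lemma 2.7 follows Zalcman's rescaling principle [24]. Lemma 2.9 is a form of a theorem of Fortnow and Lund [8], proved with the sum-check protocol [18] in the layered arrangement of [10]. Encoding machines by affine maps is an established idea [20], as is describing a controlled Markov chain by flows [19].

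### C. Complex extensions of a kernel

Let $\Phi(x,y,w)$ be a nonzero squarefree polynomial vanishing on the graph of $k$. Let $D(x,y)\not\equiv0$ be the product of its leading coefficient and its discriminant in $w$. Write $\Phi_y=\Phi(\cdot,y,\cdot)$, and let $Z_y\subset\mathbb C$ be the zero set of $D(\cdot,y)$. For the finitely many $y$ with $D(\cdot,y)\equiv0$, define $\Phi_y$ and $Z_y$ instead from a squarefree equation for $k(\cdot,y)$.

Each $Z_y$ is finite. The function $k(\cdot,y)$ is analytic at the interior points of $I$ outside $Z_y$, and its germs continue along all paths avoiding $Z_y$.

*Lemma 2.3:* The function $\rho$ and the extensions $k(z,y)$ depend semialgebraically on their arguments and on the center $x$.

*Proof:* Take a cylindrical decomposition of

$$\{(x,y,R,z,w):\ |z-x|<R,\ z\notin Z_y,\ \Phi_y(z,w)=0\},$$

regarding $z,w$ as points of $\mathbb R^2$. For fixed $(x,y,R)$, the fibre is a finite covering of a punctured disc. The graph of a holomorphic extension over that punctured disc is a connected component of the fibre, and hence a union of fibres of cells.

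There are finitely many unions of cells. For each of them, it is a first-order condition that the closure of its fibre, over the open disc, be the graph of a continuous function equal to $k(\cdot,y)$ on the diameter. Such a function is holomorphic, since its finitely many possible singularities are removable. ■

For sets $E$ of a given size, (2) is thus a first-order condition. If it holds, we may take $c$ rational and the points of $E$ algebraic.

*Lemma 2.4:* Let $S$ be the open unit disc or an open strip around the real axis. Let $g(u,t)$ be a real semialgebraic function. Suppose that, for each compact subset of $S$ and all small $t>0$, the function $g(\cdot,t)$ extends holomorphically from the real axis to a convex neighbourhood of that subset. Then

$$g(u,t)=\sum_{j\ge j_0}\sigma_j(u)\,t^{j/e}\tag{4}$$

for some integer $e\ge1$ and functions $\sigma_j$ holomorphic on $S$. The series converges uniformly on each compact subset for small $t$. If all the $\sigma_j$ are polynomials, it converges uniformly on any given disc in $\mathbb C$ for small $t$.

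*Proof:* Let $\Psi(u,t,w)$ be a nonzero squarefree polynomial vanishing on the graph of $g$. Write the product of its leading coefficient and discriminant as $t^aD_0(u,t)$, where $D_0(\cdot,0)$ has a finite zero set $Z$.

For $u$ near a point outside $Z$ and small complex $t\ne0$, the roots of $\Psi$ in $w$ are distinct and grow at most like a power of $1/|t|$. After substituting $t=\tau^e$, with $e=(\deg_w\Psi)!$, they become single valued. They are then convergent Laurent series in $\tau$, with finitely many negative powers and coefficients holomorphic in $u$.

Near a real point of $S\setminus Z$, the function $g$ equals one of these roots for all small $t>0$. Continuation through the connected set $S\setminus Z$ gives (4) there. Cauchy's formula on small circles extends the coefficients and the expansion across $Z\cap S$.

Suppose that all the $\sigma_j$ are polynomials, and take any circle avoiding $Z$. The formal series (4) is a root of $\Psi$. Near each point of the circle it must therefore equal one of the convergent roots. So it converges uniformly on the circle for small $t$, and inside it by the maximum principle. ■

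The next estimate is a Bernstein inequality for algebraic functions; compare [22].

*Lemma 2.5:* There is a constant $C$ such that, for all finite $R$ with $0<R\le\rho(x,y)$,

$$\max_{z\in\mathbb C,\ |z-x|\le R/2}|k(z,y)|\ \le\ C\max_{x'\in\mathbb R,\ |x'-x|\le R/2}|k(x',y)|.$$

*Proof:* Otherwise, select $x(t),y(t),R(t)$ semialgebraically so that the ratio of the two maxima exceeds $1/t$. Apply Lemma 2.4 to $g(u,t)=k(x(t)+R(t)u,y(t))$. The first nonzero coefficient in (4) does not vanish identically on $[-\frac12,\frac12]$. Hence the ratio has a finite limit, a contradiction. ■

### D. SDP formulation for regular kernels

*Proposition 2.6:* If $k$ is regular, then $\operatorname{rank}_k(U)=O(\log^2U)$, and the value of any $k$-payoff can be computed within $2^{-p}$ in time polynomial in $L+p$.

*Proof:* Let $E_K$ be the union of the sets $\alpha_i^{-1}(E)$ over the nonconstant maps $\alpha_i$. By (2), $K(\cdot,y)$ extends to the disc of radius $c\operatorname{dist}(x,E_K)$ about $x$.

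Bisect $[-1,1]$ repeatedly. Keep an interval of length $\ell$ once its distance from $E_K$ is at least $8\ell/c$. At each depth only $O(r)$ intervals need further bisection. Stop at depth $C_1(L+p)$ and discard the intervals that remain. Do the same for Player 2.

Each player is left with $O(r(L+p))$ intervals. If $C_1$ is large, (3) shows that replacing a discarded action by the nearest retained one changes every payoff by at most $2^{-p-3}$. The value therefore changes by at most $2^{-p-2}$.

By Lemma 2.5 and (3), $|K|\le2^{O(L)}$ on the disc of radius $4\ell$ about any point of a retained interval of length $\ell$. Cauchy's estimate shows that interpolation at $d+1$ equally spaced points of that interval has error at most $2^{O(L)}4^{-d}$. The interpolation operator has norm at most $2^d$. Interpolating in both variables thus gives error $2^{O(L)}2^{-d}$ on each product of retained intervals.

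Take $d=O(L+p)$, and compute the values at the nodes to $O(L+p)$ bits. This gives polynomials with rational coefficients that are within $2^{-p-2}$ of $K$. Let $P^{ab}$ be the coefficient matrix for intervals $a$ and $b$, each rescaled to $[-1,1]$.

Let $\mathcal P_d$ be the cone of polynomials of degree at most $d$ that are nonnegative on $[-1,1]$, and let $\mathcal M_d$ be the dual cone of moments. The value of the piecewise polynomial game is

$$\min\ \gamma\quad\text{s.t.}\quad\begin{cases}\gamma e_1-\sum_bP^{ab}\mu^b\in\mathcal P_d&\text{for all }a\\ \mu^b\in\mathcal M_d&\text{for all }b\\ \sum_b\mu^b_0=1,\end{cases}\tag{5}$$

where $e_1$ represents the constant polynomial $1$. The representations of these cones in [21] make (5) an SDP of polynomial size.

For the running time, view (5) as the minimization of a convex function of $\mu$. Evaluating this function, and optimizing a linear function over its domain, both reduce to univariate polynomial maximization. The domain is bounded. Within its affine hull it contains a known ball of radius $2^{-\operatorname{poly}(L+p)}$, because it contains the simplex spanned by the moment vectors of the nodes. The ellipsoid method [12, Ch. 4] therefore solves (5) within $2^{-p-2}$ in polynomial time.

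Finally, apply the construction in $x$ alone to $k$ on $B_U$, with $r=1$ and $L,p=O(\log U)$. Each of the $O(\log U)$ retained intervals contributes $O(\log U)$ products. Each discarded interval contributes one, obtained by freezing $x$. ■

### E. Magnifying an irregular kernel

We now show that a failure of regularity can always be seen as a nonpolynomial profile moving along a curve.

*Lemma 2.7:* Suppose that $k$ is not regular in $x$. Then there are semialgebraic functions $x(t)$, $y(t)$ and $h(t)>0$, a rational number $q$, polynomials $P_t$ of bounded degree, and a continuous semialgebraic nonpolynomial function $\sigma:\mathbb R\to\mathbb R$ such that

$$k\big(x(t)+h(t)u,\ y(t)\big)=P_t(u)+t^q\big(\sigma(u)+o(1)\big)\tag{6}$$

as $t\to0^+$, uniformly for bounded $u$. Moreover, $h(t)=o(t|x'(t)|)$, and $y(t)$ has the form $y_0\pm t$ or $\pm1/t$.

*Proof:* Let $E_1$ be the set of interior points of $I$ at which some $k(\cdot,y)$ is not analytic.

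*Case 1: $E_1$ is infinite.* The set $\{\rho=0\}$ is semialgebraic, has finite fibres over $y$, and has infinite projection on the $x$-axis. It therefore contains an analytic arc $x=\alpha(y)$ with $\alpha'\ne0$. After shortening the arc, we may assume that $D$ vanishes only on $x=\alpha(y)$ in a complex neighbourhood of it.

As in the proof of Lemma 2.4, on the two sides of the arc there are convergent expansions

$$k(x,y)=\sum_{j\ge0}a_j^\pm(y)\,|x-\alpha(y)|^{j/e}$$

with analytic coefficients. Continuity excludes negative powers and gives $a_0^+=a_0^-$.

If every term, taken on both sides together, were a polynomial in $x$, then $k(\cdot,y)$ would be analytic at $\alpha(y)$. Let $j\ge1$ be the least index for which the term is not a polynomial for some $y$. This is an open condition on $y$, so it holds at a rational $y_0$. Then (6) holds with

$$y(t)=y_0+t,\quad x(t)=\alpha(y(t)),\quad h(t)=t^2,\quad q=2j/e,\quad \sigma(u)=a_j^\pm(y_0)|u|^{j/e}.$$

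*Case 2: $E_1$ is finite.* The set $\{(y,z):z\in Z_y\setminus\mathbb R\}$ is semialgebraic of dimension at most one. Taking its closure in $[-\infty,\infty]\times\mathbb C$ adds only finitely many points. Let $E_2$ be the set of real $z$-coordinates of these points. Let $E$ consist of $E_1$, $E_2$, the finite endpoints of $I$, and $0$.

If $\rho(x,y)<\operatorname{dist}(x,E)$, then $k(\cdot,y)$ is analytic on the closed diameter of the maximal disc. The obstruction to enlarging that disc must be nonreal, so

$$\rho(x,y)=|x-z|\quad\text{for some }z\in Z_y\setminus\mathbb R.\tag{7}$$

It follows that the semialgebraic function

$$\omega(y)=\min\Big\{1,\ \inf_{x\in I\setminus E}\frac{\rho(x,y)}{\operatorname{dist}(x,E)}\Big\}$$

is positive at every $y$. Its infimum is zero, since (2) fails. Hence $\omega(y(t))\to0$ along a path $y(t)$ of the stated form.

Select $x(t)\in I\setminus E$ semialgebraically so that

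$$h(t):=\rho(x(t),y(t))\le2\,\omega(y(t))\,\delta(t),\qquad\text{where }\delta(t)=\operatorname{dist}(x(t),E).$$

Then $h=o(\delta)$. If $|x(t)|\to\infty$, we have $\delta\le|x|=O(t|x'|)$. If $x(t)$ has a finite limit $x_0$, then $h\to0$, and (7) gives $x_0\in E_2$. In that case $0<\delta\le|x-x_0|=O(t|x'|)$. Either way, $h=o(t|x'|)$.

For $|x-x(t)|\le\delta/2$ we have $\rho(x,y(t))\ge\omega\delta/2\ge h/4$. Since $\delta/h\to\infty$, Lemma 2.4 applies to $g(u,t)=k(x(t)+h(t)u,y(t))$ on the strip $|\operatorname{Im}u|<1/4$.

If all the coefficients in (4) were polynomials, $g(\cdot,t)$ would extend to $|u|<2$ for small $t$. This contradicts the definition of $h$. Let $\sigma$ be the first nonpolynomial coefficient, and let $P_t$ be the sum of the preceding terms. The coefficients are semialgebraic on $\mathbb R$, being successive limits of semialgebraic functions. This proves (6). ■

Call a continuous function $\psi:\mathbb R\to\mathbb R$ a *bell* if

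$$|\psi(u)|\le\psi(0)=1\ \text{ for all }u,\qquad \psi(u)=O(1/|u|).$$

A bell may change sign and may have several peaks.

*Lemma 2.8:* If $k$ is not regular, there are a bell $\psi$ and an integer $r_0$ with the following property. For every large integer $U$ one can compute, in time polynomial in $\log U$, a function

$$F_U(X,Y)=\sum_{i=1}^{r_0}c_i\,k(\alpha_i(X),\beta_i(Y))$$

that is defined on $[-U,U]^2$ and is within $1/U$ of $\psi(X-Y)$ there. The maps $\alpha_i,\beta_i$ are affine, and all coefficients are rationals of $O(\log U)$ bits.

*Proof:* By symmetry, assume that $k$ is not regular in $x$, and use Lemma 2.7. Let $\Delta$ be the forward difference with step one. Choose $m$ larger than the degrees of the $P_t$, and large enough that $\psi_0=\Delta^m\sigma$ is $O(1/|u|)$. This is possible by the Puiseux expansions of $\sigma$ at $\pm\infty$.

The function $\psi_0$ is not zero. Otherwise $\sigma$ would agree on $\mathbb Z$ with a polynomial of degree less than $m$. Being semialgebraic, it would agree with that polynomial on a half-line. The recurrence $\Delta^m\sigma=0$ would then give agreement everywhere.

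Put $\eta=h(t)/x'(t)$, so that $\eta=o(t)$, and consider

$$k_t(X,Y)=k\big(x(t)+h(t)X,\ y(t)+y'(t)\eta Y\big).$$

For bounded $Y$, the second argument equals $y(t')$ with $t'=t+\eta(Y+o(1))$. Hence

$$t'/t\to1,\qquad h(t')/h(t)\to1,\qquad x(t')=x(t)+h(t)(Y+o(1)).$$

We can therefore apply (6) at $t'$, with

$$u=\frac{x(t)+h(t)X-x(t')}{h(t')}=X-Y+o(1).$$

For fixed $Y$, this $u$ is exactly affine in $X$. So the $m$-th difference in $X$ removes $P_{t'}(u)$ exactly, and

$$t^{-q}\Delta_X^mk_t(X,Y)\longrightarrow\psi_0(X-Y)$$

uniformly on bounded sets. The left side has $r_0=m+1$ terms of the required form. Let $u_0$ be an algebraic maximizer of $|\psi_0|$, and set $\psi(u)=\psi_0(u+u_0)/\psi_0(u_0)$. This is a bell, and $\psi(X-Y)$ is a limit of the same kind.

Let $\Omega_U\subset\mathbb R^{5r_0}$ be the set of real coefficient vectors that achieve error at most $1/U$ on $[-U,U]^2$. Approximating more closely on a larger square shows that $\Omega_U$ has nonempty interior. The family $\Omega_U$ is semialgebraic in $U$, so we can select a ball inside it semialgebraically. For large $U$, this ball has radius at least $U^{-C}$ and center of norm at most $U^C$. Rounding the center to $O(\log U)$ bits gives $F_U$. ■

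### F. Shift machines

A *shift machine* has control states $1,\dots,Q$ and rules $1,\dots,H$. Its memory is a binary word of fixed length. A step removes the leading bit and appends a bit at the other end. A controller chooses among the applicable rules, and a fair coin selects one of the two outcomes of the chosen rule.

Formally, let $N$ be a power of two. We identify the configuration with control state $q$ and word $0\le v<2N$ with the integer $2Nq+v$. Rule $j$ specifies states $q_j,q_j^1,q_j^2$ and bits $b_j,b_j^1,b_j^2$. For each integer $0\le m<N$, it applies in the configuration $S_j(m)$ and leads to $T_j^1(m)$ or $T_j^2(m)$ with equal probability, where

$$S_j(m)=2Nq_j+Nb_j+m,\qquad T_j^i(m)=2Nq_j^i+b_j^i+2m.\tag{8}$$

A configuration is *terminal* if no rule applies.

We need a simulation of exponential time in which the two acceptance probabilities are well separated. This is due to Fortnow and Lund [8]. We include a proof to fix the model and the parameters.

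*Lemma 2.9:* Let $\mathcal A$ be a language decidable in time $2^{O(n)}$. There are a shift machine and a polynomial-time map taking each word $w$ of length $n$ to a number $N$ with $2^n\le N\le2^{O(n^2)}$, an initial configuration $z_0$, and a terminal configuration $z_1$, such that:

1. No run from $z_0$ repeats a configuration.
2. The maximal probability of reaching $z_1$ is $1$ if $w\in\mathcal A$, and at most $1/2$ otherwise.

*Proof:* Take a one-tape machine that decides $\mathcal A$ in fewer than $2^\ell$ steps and cells, where $\ell=O(n)$, and leaves its answer in cell $0$. Index the cells cyclically by $\{0,1\}^\ell$. Encode their contents, including the head and its state, in a field $\mathbb F$ of characteristic two and size $2^{2\ell+O(1)}$. The contents at time $t$ satisfy

$$c_{t+1}(v)=G\big(c_t(v-1),c_t(v),c_t(v+1)\big)$$

for a polynomial $G$ of bounded degree.

Let $\hat c_t$ be the multilinear extension of $c_t$. Let $A(z,v_1,v_2,v_3)$ be the multilinear extension of the indicator of $(v_1,v_2,v_3)=(z-1,z,z+1)$. For all $z\in\mathbb F^\ell$,

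$$\hat c_{t+1}(z)=\sum_{v_1,v_2,v_3\in\{0,1\}^\ell}A(z,v_1,v_2,v_3)\,G\big(\hat c_t(v_1),\hat c_t(v_2),\hat c_t(v_3)\big).\tag{9}$$

A verifier starts with the claim that cell $0$ shows acceptance at time $2^\ell$. It reduces a claim about one value of $\hat c_{t+1}$ to a claim about one value of $\hat c_t$, in two stages.

First it treats the $3\ell$ summation variables in turn. For each, the controller supplies a univariate polynomial of bounded degree, alleged to be the sum over the later variables. The verifier checks that its values at $0$ and $1$ add up to the current claim. Its value at a random field element becomes the new claim.

This leaves a claim about the summand of (9) at three points of $\mathbb F^\ell$. In the second stage, the controller supplies a polynomial of degree at most $2\ell$, alleged to be the restriction of $\hat c_t$ to a quadratic curve through those points. The verifier checks it against the claim, and retains its value at a random point of the curve.

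At $t=0$ the verifier checks the claim directly. Any failed check causes rejection.

If $w\in\mathcal A$, a truthful controller is always accepted. If a claim is false, a polynomial that passes the check differs from the true one. The next claim is then also false, except with probability at most the degree divided by $|\mathbb F|$. So a word outside $\mathcal A$ is accepted with probability at most $O(\ell2^\ell)/|\mathbb F|\le1/2$.

Both $A$ and $\hat c_0$ can be evaluated by direct summation. The verifier thus needs only the input and $O(\ell)$ field elements and counters, or $O(n^2)$ bits in all. Every run terminates, so no configuration repeats.

Finally, store the verifier's tape as a binary word in a block code, with markers for its end and for the head. A shift machine simulates one step by rotating the word once, keeping a bounded buffer in its control state. On acceptance it clears the tape and stops at the end marker. This gives a unique accepting configuration $z_1$, which can be written down in advance. ■

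### G. From machines to games

*Proposition 2.10:* Let $\psi$ be a bell, and let $\mathcal A$ be decidable in time $2^{O(n)}$. There are an integer $r_1$ and a polynomial-time map taking each sufficiently long word $w$ to a payoff

$$K_w(x,y)=\sum_{i=1}^{r_1}c_i\,\psi\big(\alpha_i(x)-\beta_i(y)\big)$$

such that $\operatorname{val}(K_w)\ge-1$ if $w\in\mathcal A$, and $\operatorname{val}(K_w)\le-7$ otherwise. The maps $\alpha_i,\beta_i$ are affine, and all coefficients are rationals of $O(|w|^2)$ bits.

*Proof:* Use the machine of Lemma 2.9, and put

$$R=2N(Q+1),\qquad W=10R,\qquad M=N^6,\qquad\theta=\frac1{2Q}.$$

After rescaling, the players choose $X\in[0,HW+N]$ and $Y\in[-R,R]$. Write $\xi_j=X-jW$ for $0\le j\le H$, and extend (8) to real arguments. Denote a narrow bell centered at $z$ by $[z]=\psi(M(z-Y))$. Define

$$\begin{aligned}K(X,Y)={}&\sum_{j=1}^H\Big(\tfrac12[T_j^1(\xi_j)]+\tfrac12[T_j^2(\xi_j)]-[S_j(\xi_j)]\Big)+\frac\theta N\big([z_0]-[z_1]\big)\\&+4N\sum_{j=0}^H\big([\xi_j]-[\xi_j+1]\big)-4\big([0]-[N]\big).\end{aligned}\tag{10}$$

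The first line tests conservation of probability in the machine. The second forces Player 1 onto the integers. There are $5H+6$ terms, independently of $w$.

For a given $X$, call an index $j$ minimizing $|\xi_j|$ *active*, breaking ties arbitrarily. Every other index $i$ has $|\xi_i|\ge5R$, so its bells are centered at distance at least $3R$ from every admissible $Y$. The inactive indices therefore contribute $O(N/M)$ to (10).

*Suppose that $w\in\mathcal A$.* Fix a controller that reaches $z_1$ with probability one. Let $u_j(m)$ be the probability that it uses rule $j$ in configuration $S_j(m)$. Telescoping along a run and taking expectations gives

$$\sum_{j,m}u_j(m)\Big(\tfrac12[T_j^1(m)]+\tfrac12[T_j^2(m)]-[S_j(m)]\Big)=[z_1]-[z_0].\tag{11}$$

For fixed $m$, the configurations $S_j(m)$ take at most $2Q$ values, and each is visited at most once. Hence $\theta\sum_ju_j(m)\le1$.

For each $0\le m<N$, Player 1 puts mass $\theta u_j(m)/N$ on $X=jW+m$ for $j\ge1$, and the remainder of $1/N$ on $X=m$. Ignoring inactive indices, the first line of (10) has expectation zero by (11). The second has expectation

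$$4\sum_{m=0}^{N-1}\big([m]-[m+1]\big)-4\big([0]-[N]\big)=0.$$

Both identities hold for every $Y$. Thus $\operatorname{val}(K)\ge-O(N^{-5})$.

*Suppose that $w\notin\mathcal A$.* Let $V(z)\in[0,1]$ be the maximal probability of reaching $z_1$ from the configuration $z$. Then $V(z_1)=1$, $V(z_0)\le\frac12$, and

$$\tfrac12V(T_j^1(m))+\tfrac12V(T_j^2(m))\le V(S_j(m))\qquad(0\le m<N).\tag{12}$$

Define nonnegative weights on the integers by

$$f(z)=\begin{cases}2N+z&-2N\le z\le0\\2(N-z)&0\le z\le N\\V(z)&2N\le z<R\\0&\text{otherwise.}\end{cases}$$

Their maximum is $2N$, and their sum is $\Sigma=O(N^2)$. The difference $f(m)-f(m+1)$ equals $2$ for $0\le m<N$, and has absolute value at most $1$ for every other $m$.

Player 2 chooses $Y=z$ with probability $f(z)/\Sigma$. If $m$ is a nearest integer to a real number $\xi$, the decay of $\psi$ gives

$$\varphi(\xi):=\sum_zf(z)\,\psi(M(\xi-z))=f(m)\,\psi(M(\xi-m))+O(N^2/M).\tag{13}$$

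Fix any $X$. Let $j$ be its active index, put $\xi=\xi_j$, and let $m$ be a nearest integer to $\xi$. Put $s=\psi(M(\xi-m))\in[-1,1]$. Then

$$\Sigma\cdot\mathbb E\,K(X,Y)=\Gamma+4N\big(f(m)-f(m+1)\big)s-8N+\frac\theta N\big(V(z_0)-1\big)+O(N^3/M).\tag{14}$$

Here $\Gamma=0$ if $j=0$, and otherwise

$$\Gamma=\tfrac12\varphi(T_j^1(\xi))+\tfrac12\varphi(T_j^2(\xi))-\varphi(S_j(\xi)).$$

We claim that the first three terms of (14) sum to at most $O(N^2/M)$.

- Suppose that $m\notin[0,N)$ or $|\xi-m|>\frac14$. Then $(f(m)-f(m+1))s\le1$, since in the latter case $s=O(1/M)$. Also $\Gamma\le4N+O(N^2/M)$ by (13). The claim follows.
- Suppose that $0\le m<N$ and $|\xi-m|\le\frac14$. The second and third terms sum to $-8N(1-s)$, which settles the case $j=0$. If $j\ge1$, then $T_j^i(m)$ is a nearest integer to $T_j^i(\xi)$. From $\psi\le1$, (12) and (13) we get
$$\Gamma\le(1-s)V(S_j(m))+O(N^2/M)\le1-s+O(N^2/M),$$
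and the claim follows again.

The right side of (14) is therefore at most $-\theta/(2N)+O(N^{-3})$, for every $X$. Hence $\operatorname{val}(K)\le-cN^{-3}$ for some $c>0$ and all large $N$. The payoff $K_w=N^4K$, rescaled to the square, has the required properties. ■

### H. The dichotomy

Combining these results gives the classification.

**Theorem 2.11:** Let $k$ be a continuous semialgebraic kernel defined over the rationals.

1. If $k$ is regular, then $\operatorname{rank}_k(U)=O(\log^2U)$. The value of a $k$-payoff with any number of terms can be computed within $2^{-p}$ in time polynomial in $L+p$.
2. If $k$ is not regular, there are $c>0$ and an integer $r$, depending only on $k$, such that $\operatorname{rank}_k(U)\ge U^c$ for all large $U$, and such that approximating the value of a $k$-payoff with at most $r$ terms within additive error $1$ is EXP-complete. No deterministic algorithm does this in time $O(2^{c\sqrt L})$.

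Here EXP-complete means hard for EXP under polynomial-time reductions, and solvable in exponential time.

*Proof:* Part 1 is Proposition 2.6. For part 2, take $\psi$ and $F_U$ from Lemma 2.8.

Given a language $\mathcal A$ and a word $w$ of length $n$, form the payoff $K_w$ of Proposition 2.10. Choose $U=2^{O(n^2)}$ larger than $\sum_i|c_i|$ and than all values of $|\alpha_i|$ and $|\beta_i|$. Replace each $\psi(\alpha_i(x)-\beta_i(y))$ by $F_U(\alpha_i(x),\beta_i(y))$.

The result is a $k$-payoff with $r_0r_1$ terms and length $L=O(n^2)$, and it differs from $K_w$ by at most $1$. Its value is at least $-2$ if $w\in\mathcal A$, and at most $-6$ otherwise. An approximation within $1$ distinguishes the two cases.

By padding, some EXP-complete language is decidable in time $2^{O(n)}$. This proves hardness, and the upper bound was noted after (3). By the time hierarchy theorem, some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. Applying the reduction to it gives the lower bound $2^{c\sqrt L}$. We take $r$ large enough for both languages.

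For the rank, fix a large $n$ and an integer $M=O(n)$ such that $|\psi(u)|\le1/(4n)$ for $|u|\ge M$. Consider the $n\times n$ matrix with entries $F_{4Mn}(Mi,Mj)$. It involves coefficients and arguments of $k$ of size $n^{O(1)}$. So for some $U=n^{O(1)}$, replacing $k$ by a separable approximation with error $1/U$ on $B_U$ changes each entry by at most $1/(4n)$.

The resulting matrix is entrywise within $3/(4n)$ of the identity, and hence nonsingular. Therefore $n\le r_0\operatorname{rank}_k(U)$. Since $\operatorname{rank}_k$ is nondecreasing, the bound follows after decreasing $c$ if necessary. ■

*Remark 2.12:* The hard payoffs have exponentially large coefficients. After scaling, part 2 applies to payoffs bounded by one, at accuracy $2^{-O(L)}$. It is a statement about the class generated by $k$; the single game with payoff $k$ may well be easy.

## III. EXAMPLES

*Example 3.1 (Rational payoffs):* The kernel $1/(1+(x-y)^2)$ on $\mathbb R^2$ is not regular. So there is an absolute constant $r$ such that approximating within $1$ the value of

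$$K(x,y)=\sum_{i=1}^r\frac{c_i}{1+(a_ix+b_iy+d_i)^2}$$

is EXP-complete. After clearing denominators, $K$ is a quotient of integer polynomials of degree at most $2r$, whose denominator is at least $1$ on all of $\mathbb R^2$.

A best reply to a finitely supported strategy in such a game is a univariate rational optimization problem, and can be approximated to $p$ bits in polynomial time. This gives an unconditional separation between solving a game and optimizing in it.

*Example 3.2 (Difference kernels):* Let $k(x,y)=\sigma(x-y)$ on $\mathbb R^2$, with $\sigma$ continuous and semialgebraic. If $k$ is regular, then

$$\rho(x,y)=\rho(x+s,y+s)\ge c\operatorname{dist}(x+s,E)\quad\text{for every }s.$$

Thus $\sigma$ is entire and algebraic, and so it is a polynomial. Conversely, polynomials are regular.

The value of the games $\sum_ic_i\,\sigma(a_ix+b_iy+d_i)$ can therefore be approximated in polynomial time *if and only if $\sigma$ is a polynomial*. For $\sigma(u)=u^2$, the class contains the guessing game in [21, Example 2.1]. For $\sigma(u)=|u|$ it is EXP-complete, already with a bounded number of linear pieces. The same condition on $\sigma$ governs the density of ridge functions [17], although there the number of terms is unbounded.

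*Example 3.3 (Isolated singularities):* A kernel analytic on a neighbourhood of a compact rectangle is regular on that rectangle. A single singular point can go either way. On $[0,1]^2$ consider

$$k_1=\frac{xy}{x+y},\qquad k_2=\frac{x^5}{x^4+(x-y)^2},$$

both defined to be zero at the origin. Both are continuous, and analytic at every other point.

The pole of $k_1$ is at $x=-y$, so $k_1$ is regular with $E=\{0,1\}$ and generates a tractable class. The poles of $k_2$ in $y$ are at $x\pm ix^2$. Its radius of analyticity in $y$ at the point $(x,x)$ is thus $x^2=o(x)$ for small $x$. Hence $k_2$ is not regular, and generates an EXP-complete class.

## IV. EXTENSIONS AND GENERALIZATIONS

The proofs also cover the following variations.

- *Several kernels.* Suppose that the terms of (1) are drawn from a fixed finite list of kernels. The class is tractable exactly when every kernel in the list is regular, since Proposition 2.6 treats the terms separately.
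- *Added polynomials.* In the regular case, we may add to the payoff a polynomial of arbitrary degree, given by its full list of coefficients. It is added exactly to each block of (5).
- *Other bells.* Proposition 2.10 does not require $\psi$ to be semialgebraic. For instance, approximating the value within $1$ is EXP-hard for linear combinations of a bounded number of Gaussians $e^{-(ax+by+d)^2}$.
- *Other SDP formulations.* Exact SDP feasibility is in PSPACE. Unless PSPACE $=$ EXP, no SDP constructible in polynomial time approximates the value within $1$ on an irregular class, even if that SDP is solved exactly.

## V. CONCLUSIONS AND FUTURE WORK

For the classes of games on the square generated by a continuous semialgebraic kernel, the high-precision form of the question of Kuhn and Tucker has a sharp answer. Whenever any polynomial-time method exists, piecewise polynomial approximation followed by semidefinite programming is such a method. In all other cases the problem is complete for exponential time, and the location of the complex singularities decides which case occurs.

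Three questions remain. The lower bound $2^{c\sqrt L}$ does not match the upper bound $2^{O(L)}$; the loss comes from the memory used in Lemma 2.9. We have not tried to minimize the number of terms, and the least degree at which rational games become hard is unknown. Finally, it would be useful to have a similar classification for strategy sets of higher fixed dimension.
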